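\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{fullpage}

\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\Dir}{\mathsf{DirFix}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\sinit}{s_{\mathsf{init}}}
\newcommand{\qrej}{q_{\mathsf{rej}}}
\newcommand{\QG}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\renewcommand{\arraystretch}{1.25}
\title{The Complexity of Fixed Window Mean-Payoff Games\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study two-player turn-based games with fixed window mean-payoff objectives. Chatterjee, Doyen, Randour and Raskin proved that deciding the winner of such multi-dimension games is EXPTIME-complete. Their EXPTIME lower bounds use exponentially long windows, and they left the case of polynomial windows open. We settle this case, and determine the complexity for every dimension and for unary and binary encodings of the weights and of the window size. For unary window sizes, the problem is $(i)$~EXPTIME-complete with weights in $\{-1,0,1\}$ if the dimension is part of the input, $(ii)$~EXPTIME-complete with binary weights in every dimension $k\geq 3$, and $(iii)$~PSPACE-complete with binary weights in dimension two. For binary window sizes, it is $(iv)$~EXPTIME-complete already in dimension two with weights in $\{-1,0,1\}$, and $(v)$~PSPACE-complete with binary weights in dimension one. All results hold for both the direct and the prefix-independent objective.
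\end{abstract}

\section{Introduction}

\noindent\textbf{Window mean-payoff games.}
Two players move a token forever along the edges of a finite graph, and each edge carries a vector of $k$ integer weights. The mean-payoff objective constrains only the limit average of the weights, so a loss may remain uncompensated for an arbitrarily long time. Chatterjee, Doyen, Randour and Raskin~\cite{CDRR} introduced the \emph{fixed window} objectives, which impose a deadline $\ell$: from every position and in every dimension, the running sum has to be non-negative after some number of steps between $1$ and $\ell$. The \emph{direct} objective requires this along the whole play, and the \emph{prefix-independent} one along some suffix.

\smallskip\noindent\textbf{Decision problems.}
The fixed window problem asks whether the first player can enforce such an objective. In one dimension it is solvable in time polynomial in the size of the game and in $\ell$~\cite[Thm.~2]{CDRR}. In multiple dimensions it is EXPTIME-complete~\cite[Thm.~4]{CDRR}. Two hardness proofs are given there. One uses weights in $\{-1,0,1\}$ and unboundedly many dimensions, and the other uses two dimensions and exponentially large weights. Both need a window of exponential length. For polynomial windows, which are the ones that give useful timing guarantees, the lower bound of~\cite{CDRR} is PSPACE, and the authors ask whether the problem is in PSPACE or is EXPTIME-hard.

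\begin{table}[tb]
\centering\small
\begin{tabular}{|c||c|c||c|c|}
\cline{2-5}
\multicolumn{1}{c|}{} & \multicolumn{2}{c||}{polynomial (unary) window} & \multicolumn{2}{c|}{arbitrary (binary) window}\\
\cline{2-5}
\multicolumn{1}{c|}{} & unary weights & binary weights & unary weights & binary weights\\
\hline
$k=1$ & P-c. & P-c. & P-c. & \textbf{PSPACE-c.} (Thm.~\ref{thm:one})\\
\hline
$k=2$ & P-c. & \textbf{PSPACE-c.} (Thm.~\ref{thm:two}) & \textbf{EXP-c.} (Thm.~\ref{thm:two}) & EXP-c.\\
\hline
fixed $k\geq3$ & P-c. & \textbf{EXP-c.} (Thm.~\ref{thm:many}) & \textbf{EXP-c.} (Thm.~\ref{thm:two}) & EXP-c.\\
\hline
$k$ in the input & \textbf{EXP-c.} (Thm.~\ref{thm:many}) & \textbf{EXP-c.} (Thm.~\ref{thm:many}) & EXP-c. & EXP-c.\\
\hline
\end{tabular}
\vspace{2mm}
\caption{The two-player fixed window problem, direct or prefix-independent (c.\ stands for complete). Bold entries are proved here. The others follow from~\cite{CDRR}.}
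\label{tab:all}
\end{table}

\smallskip\noindent\textbf{Our contributions.}
We answer this question and complete the classification in Table~\ref{tab:all}.
\begin{enumerate}
\item \emph{Polynomial windows.} The problem is EXPTIME-complete. Hardness holds with weights in $\{-1,0,1\}$ if the dimension is part of the input, and with binary weights in dimension three. In dimension two with binary weights, the problem is PSPACE-complete. So three is the least dimension for EXPTIME-hardness, unless $\text{PSPACE}=\text{EXPTIME}$.

\item \emph{Arbitrary windows.} The problem is EXPTIME-hard with two dimensions \emph{and} weights in $\{-1,0,1\}$. This implies both EXPTIME lower bounds of~\cite{CDRR}. In one dimension with binary weights, the problem is PSPACE-complete. So the polynomial dependence on $\ell$ of the one-dimension algorithm cannot be made polylogarithmic, unless $\text{P}=\text{PSPACE}$.

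\item \emph{Dependence on the dimension.} With weights in $\{-1,0,1\}$ and a unary window, the problem is in P for each fixed $k$. We show, without any complexity assumption, that the degree of the polynomial cannot be bounded independently of $k$.
\end{enumerate}

The obstacle to EXPTIME-hardness is that a window forgets its contents when it closes, and it has to close within $\ell$ steps. Our reductions force the first player to copy the contents of each window into a fresh one. An inexact copy creates an excess that is multiplied by later copies, until he loses. With two dimensions and unit weights, only one window is available for storage while the other is being refreshed. We then encode a number by the \emph{age} of that window together with its sum.

\smallskip\noindent\textbf{Related work.}
The closest work is~\cite{CDRR}. From it we take the description of a play by the sums and ages of its open windows, the storage of a value and its opposite in two dimensions, and the use of checks and restarts by the opponent. Multiplying a counter while emptying it into another goes back to Minsky~\cite{Minsky}. Courcoubetis and Yannakakis~\cite{CY} encode a tape in one clock of a timed automaton. The age of a window differs from a clock in that it can be constrained only from above. Our two PSPACE lower bounds are short reductions from punctual reachability games~\cite{ABT} and from subset-sum games~\cite{FJ,Travers}.

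Window objectives have since been combined with other measures~\cite{BHRas}, adapted to parity conditions~\cite{BHRan}, and studied in stochastic models~\cite{BDOR,DGG}. Lower bounds for short windows are known in other models: EXPTIME-hardness under partial observation~\cite{HPR}, and PSPACE-hardness for window-stability objectives~\cite{BFKN}. To our knowledge, none of the bold entries of Table~\ref{tab:all} appears in the literature.

\section{Preliminaries}

\noindent\textbf{Games.}
A \emph{game} $G=(S_1,S_2,E,k,w)$ consists of a finite set of states $S=S_1\uplus S_2$, a finite set $E$ of directed edges with at least one edge leaving each state, and a weight function $w\colon E\to\mathbb{Z}^k$. We allow parallel edges; Lemma~\ref{lem:subdiv} removes them. We write $W$ for the largest absolute weight, and take $W\geq1$. A \emph{play} is an infinite path from a given state $\sinit$. Player $\mathcal{P}_i$ chooses the next edge in the states of $S_i$, and a \emph{strategy} makes this choice as a function of the path so far. A \emph{sink of weight} $\mathbf{v}$ is a state whose only outgoing edge is a self-loop of weight $\mathbf{v}$. A \emph{zero edge} has weight $0$ in every dimension.

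\smallskip\noindent\textbf{Objectives.}
Fix a window size $\ell\geq1$. Position $j\geq0$ of a play $e_1e_2\ldots$ is \emph{bad} if there is a dimension $i$ such that $w_i(e_{j+1})+\dots+w_i(e_{j+l})<0$ for all $1\leq l\leq\ell$. The direct objective $\Dir(\ell)$ consists of the plays with no bad position. The prefix-independent objective $\Fix(\ell)$ consists of the plays with finitely many bad positions. These are the objectives $\mathsf{DirFixWMP}$ and $\mathsf{FixWMP}$ of~\cite{CDRR} for threshold zero. Both are $\omega$-regular, so the games are determined.

\smallskip\noindent\textbf{Deficits and ages.}
Along a play, each dimension $i$ has a \emph{deficit} $d_i$ and an \emph{age} $a_i$, both initially $0$. An edge $e$ updates them to
\[
d_i'=\max(0,\,d_i-w_i(e)),\qquad
a_i'=\begin{cases}0&\text{if } d_i'=0,\\ a_i+1&\text{otherwise.}\end{cases}
\]
A \emph{window} opens on an edge that takes a deficit from zero to a positive value, and closes on the next edge that brings it back to zero. Its \emph{length} counts both of these edges and those in between. A \emph{violation} occurs when an age reaches $\ell$. We call $r_i=\ell-a_i$ the \emph{remaining time}: to avoid a violation, an open window has to close on one of the next $r_i$ edges. The following observation underlies the algorithm of~\cite{CDRR}.

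\begin{lemma}\label{lem:deficit}
A play is in $\Dir(\ell)$ iff it has no violation, that is, iff every window closes and has length at most $\ell$. As long as no violation has occurred, all deficits are less than $\ell W$.
\end{lemma}

\begin{proof}
If $a_i=\ell$ at position $j+\ell$, then $d_i=0$ at position $j$, and the next $\ell$ partial sums are the opposites of positive deficits. So $j$ is bad. Conversely, $d_i$ at position $j+l$ is at least $-(w_i(e_{j+1})+\dots+w_i(e_{j+l}))$. So a bad position is followed by $\ell$ positions with $d_i>0$. The last claim follows from $d_i\leq Wa_i$.
\end{proof}

\noindent\textbf{Decision problem.}
Given $G$, $\sinit$ and $\ell$, the \emph{direct} (resp.\ \emph{prefix-independent}) \emph{fixed window problem} asks whether $\Pone$ has a strategy that enforces $\Dir(\ell)$ (resp.\ $\Fix(\ell)$). The window is \emph{polynomial} if $\ell$ is written in unary, and \emph{arbitrary} if it is written in binary. Hardness refers to polynomial-time many-one reductions. It extends to higher dimensions by padding with zeros.

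We use the following results of~\cite{CDRR}, which hold for both objectives (Thms.~2 and~4, Cors.~1 and~2, and Sect.~4.4 there). They give the entries of Table~\ref{tab:all} that are not in bold, and all EXPTIME upper bounds.
\begin{itemize}
\item The problem is solvable in time polynomial in the size of $G$ and in $(2\ell^2W)^k$.
\item For $k=1$, it is solvable in time polynomial in the size of $G$ and in $\ell$. The winner is the same for all window sizes $\ell\geq(|S|-1)(|S|W+1)$. The problem is P-hard with unary weights and a unary window.
\item For arbitrary windows, it is EXPTIME-hard for $k=2$ with binary weights, and for weights in $\{-1,0,1\}$ with $k$ in the input.
\end{itemize}

\section{Direct and Prefix-Independent Objectives}

This section gives three transformations that allow us to work with the direct objective only. The first one trades weights for time.

\begin{lemma}\label{lem:subdiv}
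Replace each edge $e$ by a path of $D$ edges whose weights sum to $w(e)$. Assume that, in each dimension $i$, these weights are all non-negative if $w_i(e)\geq0$, and are all non-positive with the first one negative if $w_i(e)<0$. Then a play is in $\Dir(\ell)$ iff its image is in $\Dir(D\ell)$. The same holds for $\Fix$.
\end{lemma}

\begin{proof}
The deficits after an edge equal the deficits after its path. A window that opens on edge $j$ and closes on edge $j'$ becomes a window that opens on the first edge of path $j$ and closes somewhere on path $j'$. Its new length is greater than $D(j'-j)$ and at most $D(j'-j+1)$. So it is at most $D\ell$ iff $j'-j+1\leq\ell$. Windows that never close correspond to each other, and the image has no further windows. For $\Fix$, apply this to suffixes.
\end{proof}

With $D=2$ this removes parallel edges. With $D=\max(2,W)$ it also turns unary weights into weights in $\{-1,0,1\}$ in polynomial time, and a polynomial window stays polynomial.

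The second transformation lets $\Ptwo$ restart the game. A single heavy edge is enough for this when large weights are available. In dimension two we also need a restart that uses small weights.

\begin{lemma}\label{lem:restart}
From $G$, $\sinit$ and $\ell$ one can build in polynomial time a game $G'$ of the same dimension, with absolute weights at most $\ell W$, such that $\Pone$ wins $\Dir(\ell)$ in $G$ iff he wins $\Fix(5\ell)$ in $G'$. If $k=2$, the bound $\ell W$ can be replaced by $W+1$.
\end{lemma}

\begin{proof}
Replace each edge $e$ by a path with weights $w(e),0,0,0,0$, whose inner states belong to $\Ptwo$. From the first inner state of each path, $\Ptwo$ may enter a \emph{restart gadget} that leads to $\sinit$.

In general, the gadget is one edge of weight $\ell W$ in all dimensions. For the variant with $k=2$, let $R=W+1$ and $m=2+\lceil\log_2\ell\rceil$. A zero edge leads to a state where $\Pone$ chooses, by another zero edge, one of two chains. Each chain consists of $m$ states of $\Pone$ linked by zero edges, followed by an edge of weight $(1,1)$ to $\sinit$. The states of a chain have self-loops whose weights alternate between $(R,-1)$ and $(-1,R)$. The first chain starts with $(R,-1)$ and the second with $(-1,R)$.

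Suppose that $\Ptwo$ wins in $G$. In $G'$ he forces a bad position by Lemma~\ref{lem:subdiv}, waits until the $5\ell$ edges that witness it have been played, and then enters the gadget. If $\Pone$ stays on a loop of the gadget forever, he loses. Otherwise the play returns to $\sinit$ and $\Ptwo$ starts again. Whether a position is bad does not depend on the past, so he obtains infinitely many bad positions.

Suppose that $\Pone$ wins in $G$, and let him follow his strategy. It suffices to show that he can cross the gadget without a violation and leave it with all deficits zero. For the single edge this follows from Lemma~\ref{lem:deficit}.

For the chains, let $d_i$ and $r_i\geq1$ be the deficits and remaining times in $G$ when the gadget is entered. The current path of $G$ extends to a play without violation, so $d_i\leq Wr_i$. In $G'$ the deficits are the same, and the remaining times are at least $5r_i$. By symmetry assume $r_1\leq r_2$. Player $\Pone$ takes the first chain. At its $j$-th state he loops just enough times, say $n_j$, to clear the dimension that has weight $R$. Then
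\[
n_1=\lceil d_1/R\rceil\leq r_1,\qquad
n_2=\lceil (d_2+n_1)/R\rceil\leq r_2,\qquad
n_{j+1}=\lceil n_j/R\rceil\quad(j\geq2).
\]
So dimension~1 is cleared within $2+r_1\leq5r_1$ edges, and dimension~2 within $3+r_1+r_2\leq5r_2$ edges. A window opened at the $j$-th state, for $2\leq j<m$, has length $n_j+1+n_{j+1}\leq2\ell+1$. Finally $n_m\leq\lceil\ell/2^{m-2}\rceil=1$, so the last edge clears the remaining deficit.
\end{proof}

The third transformation transfers upper bounds in the other direction. It is a variant of the outer fixed point used in~\cite{CDRR} for one dimension.

\begin{lemma}\label{lem:oracle}
The prefix-independent problem is solvable in polynomial time with an oracle for the direct problem. The queries have the same $k$ and $\ell$, and absolute weights at most $\ell W$.
\end{lemma}

\begin{proof}
For $U\subseteq S$, obtain $G_U$ by redirecting every edge that enters $U$ to a new sink of weight zero, and giving it weight $\ell W$ in all dimensions. Let $U_0=\emptyset$. Let $U_{j+1}$ consist of $U_j$ and of the states of $S$ from which $\Pone$ wins $\Dir(\ell)$ in $G_{U_j}$. The sequence reaches its limit $U$ within $|S|$ steps. We claim that $U$ is the winning set for $\Fix(\ell)$.

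From $U_{j+1}\setminus U_j$, player $\Pone$ follows his strategy of $G_{U_j}$. Either the play avoids $U_j$ and is in $\Dir(\ell)$, or it enters $U_j$, from where he wins by induction. From a state outside $U$, player $\Ptwo$ can force a violation in $G_U$. By Lemma~\ref{lem:deficit}, the first violation cannot occur on or after a redirected edge. So he can force a violation in $G$ without entering $U$, and he can repeat this forever.
\end{proof}

\section{Complexity of the Fixed Window Problem}

We treat one dimension in Sect.~\ref{sec:one}, and three or more dimensions in Sect.~\ref{sec:many}. Dimension two comes last, in Sect.~\ref{sec:two}, because its EXPTIME lower bound refines the argument for three dimensions.

\subsection{Games with one dimension}\label{sec:one}

\noindent\textbf{Arbitrary window: algorithm.}
The value iteration of~\cite{CDRR} (see also~\cite{BHRas,DGG}) needs to store only one vector at a time. We use it in a form where the closing time of a window may depend on the moves of $\Ptwo$.

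\begin{lemma}\label{lem:oneUp}
For $k=1$, the direct problem with binary weights and an arbitrary window is in PSPACE.
\end{lemma}

\begin{proof}
Fix $Z\subseteq S$ and put $C_0(s)=-\infty$ for all $s$. Give an edge $e$ from $s$ to $s'$ the value $w(e)+\max(0,C_j(s'))$ if $s'\in Z$, and $-\infty$ otherwise. Let $C_{j+1}(s)$ be the largest of these values if $s\in S_1$, and the smallest if $s\in S_2$. By induction, $C_j(s)\geq x$ iff $\Pone$ can force from $s$ a prefix of between $1$ and $j$ edges, all ending in $Z$, with sum at least $x$. Let $\Gamma(Z)=\{s\in Z\mid C_\ell(s)\geq0\}$. All finite values lie in $[-W,\ell W]$, so $\Gamma(Z)$ is computable in polynomial space. Hence so is the limit $Z^*$ of the decreasing sequence $S,\Gamma(S),\Gamma^2(S),\ldots$

From $Z^*$, player $\Pone$ can force a non-negative sum within $\ell$ edges while staying in $Z^*$. The first time the sum is non-negative, the deficit is zero and he starts again. So $Z^*$ is winning. Conversely, let $Y$ be the winning set. A winning strategy never leaves $Y$, because $\Dir(\ell)$ is closed under suffixes. So $Y\subseteq Z$ implies $Y\subseteq\Gamma(Z)$, and therefore $Y\subseteq Z^*$.
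\end{proof}

\noindent\textbf{Arbitrary window: lower bound.}
A \emph{punctual reachability game} consists of an unweighted game, a state $s_0$, a set $F$ of states, and an integer $T\geq1$ in binary. Player $\Pone$ wins if the play is in $F$ after exactly $T$ edges. Deciding the winner is PSPACE-complete~\cite[Thm.~1]{ABT}.

\begin{lemma}\label{lem:oneLow}
For $k=1$, the direct problem with binary weights and an arbitrary window is PSPACE-hard.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $F$. Give each edge from $s$ to $s'$ the weight $2+\chi(s')-\chi(s)$, which is positive. Add an initial state with one edge, of weight $\chi(s_0)-2T-1$, to $s_0$. Let $\ell=T+1$. Only position $0$ can be bad. After the initial edge and $j$ further edges ending in $s_j$, the sum is $2(j-T)-1+\chi(s_j)$. This is negative for $j<T$. For $j=T$ it is non-negative iff $s_T\in F$.
\end{proof}

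\noindent\textbf{Summary.}
Combining Lemmas~\ref{lem:oneUp} and~\ref{lem:oneLow} with Lemmas~\ref{lem:restart} and~\ref{lem:oracle} gives the following.

\begin{theorem}\label{thm:one}
In two-player one-dimension games with binary weights, the direct and the prefix-independent fixed arbitrary window problems are PSPACE-complete.
\end{theorem}

\subsection{Games with three or more dimensions}\label{sec:many}

\noindent\textbf{Queue games.}
Both of our EXPTIME reductions start from alternating machines in the following form. A \emph{queue game} $\QG$ has a finite set of control states $Q=Q_1\uplus Q_2\uplus\{\qrej\}$, an initial state $q_0$, and a \emph{length} $n\geq3$ written in unary. For each $q\neq\qrej$ and each bit $b$, it has a non-empty set of transitions $\Delta(q,b)\subseteq Q\times\{0,1\}$.

The queue holds $n$ bits, initially all zero. In state $q$, the front bit $b$ is removed and the owner of $q$ chooses $(q',c)\in\Delta(q,b)$. The bit $c$ is appended and the state becomes $q'$. Player $\Pone$ wins if $\qrej$ is never reached. We also require:
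\begin{itemize}
\item[$(*)$] in every infinite sequence of transitions $(q_{j+1},c_j)\in\Delta(q_j,b_j)$, with arbitrary bits $b_j$, both $c_j=0$ and $c_j=1$ occur infinitely often.
\end{itemize}

We read a queue of $p$ bits as a number $z\in[0,2^p-1]$, with the front bit most significant. A move then replaces $z$ by $2z-b2^p+c$. For such a $z$ and any bits $b,c$,
\begin{equation}\label{eq:front}
0\leq 2z-b2^p+c\leq 2^p-1\quad\text{iff}\quad b\text{ is the front bit of }z.
\end{equation}

\begin{lemma}\label{lem:queue}
Let $\mathcal{M}$ be an alternating Turing machine with a read-only input tape and one work tape, all of whose computations halt. There is a constant $g$ with the following property. Given an input $x$ and a bound $s\geq1$ on the space used on $x$, one can build a queue game of length $gs$ that $\Pone$ wins iff $\mathcal{M}$ accepts $x$. The construction takes time polynomial in $|x|+s$, with a degree that does not depend on $\mathcal{M}$.
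\end{lemma}

\begin{proof}
Encode the work symbols by blocks of $g\geq3$ bits that all begin with $01$. The queue holds the $s$ blocks of the work tape, and the game proceeds in sweeps of $gs$ moves. A control state stores the state of $\mathcal{M}$, both head positions, the position in the sweep, and a bounded amount of further data. This gives $O((|x|+1)s^2)$ control states.

The first sweep writes the blank tape. Each step of $\mathcal{M}$ then takes two sweeps. The first of them copies the queue and records the scanned symbol. At the start of the second, a transition of $\mathcal{M}$ is chosen, by $\Pone$ in existential states and by $\Ptwo$ in universal ones. That sweep copies the queue with the scanned block replaced. Rejection leads to $\qrej$, and after acceptance the queue is copied forever. Since all computations halt, $\Pone$ wins iff $\mathcal{M}$ accepts.

To obtain $(*)$, write $01$ at the start of every block whatever bits are read, and go to $\qrej$ whenever the simulation is undefined. Neither rule affects actual plays.
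\end{proof}

Alternating polynomial space equals EXPTIME, and alternating logarithmic space equals P~\cite{CKS}. In both cases a step counter makes all computations halt. In particular, deciding the winner of a queue game is EXPTIME-hard.

\smallskip\noindent\textbf{Polynomial window: lower bounds.}
The next lemma simulates a queue game with a window of linear size. It allows any trade-off between the dimension and the number of bits of the weights.

\begin{lemma}\label{lem:many}
Given a queue game $\QG$ of length $n=mp$, one can build in polynomial time a game $G$ with $k=2m+1$ and $W\leq2^{p+1}$, and a window size $\ell=O(n)$, such that $\Pone$ wins $\QG$ iff he wins $\Dir(\ell)$ in $G$.
\end{lemma}

A $p$-bit number is stored as two deficits whose sum is $2^p-1$. Player $\Pone$ refreshes and doubles them by passing them through a spare dimension. Any error makes their sum too large, and the excess doubles each time they are refreshed.

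\begin{proof}
Let $N=2^p$. Split the queue into $m$ interleaved queues $z_0,\ldots,z_{m-1}$ of $p$ bits each, where move number $i$ operates on $z_{i\bmod m}$. A bit is still read exactly $n$ moves after it is written, so the game is unchanged. The dimensions of $G$ are $X_j$ and $Y_j$ for $0\leq j<m$, and a spare dimension $Z$. Between rounds, their intended deficits are $z_j$, $N-1-z_j$ and $0$.

\emph{Construction.} A \emph{transfer} from dimension $I$ to dimension $I'$ with factor $f\in\{1,2\}$ starts with $p+1$ choices of $\Pone$. For $h=0,\ldots,p$, he takes either a zero edge, or an edge with weight $2^h$ in $I$, weight $-f2^h$ in $I'$, and weight $0$ elsewhere. In this way he selects any amount $t\in[0,2N-1]$. Then $\Ptwo$ chooses between two zero edges. One continues the game. The other, called the \emph{test}, leads to a sink of weight $0$ in $I$ and $2N$ in all other dimensions.

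The initial edge has weight $-(N-1)$ in every $Y_j$ and $0$ elsewhere, and leads to the state $(q_0,0)$. Each state $(\qrej,j)$ is a sink of weight $-1$ in all dimensions. From any other state $(q,j)$, a \emph{round} is played.
\begin{enumerate}
\item Player $\Pone$ announces a bit $b$, and then the owner of $q$ chooses $(q',c)\in\Delta(q,b)$. Both choices use zero edges.
\item Four transfers follow: $X_j$ to $Z$ with factor $2$, $Z$ to $X_j$ with factor $1$, $Y_j$ to $Z$ with factor $2$, and $Z$ to $Y_j$ with factor $1$.
\item An edge with weight $bN-c$ in $X_j$, weight $(1-b)N-(1-c)$ in $Y_j$, and weight $0$ elsewhere leads to $(q',(j+1)\bmod m)$.
\end{enumerate}
A round has $L=4p+11$ edges. We set $\ell=(m+2)L$.

\emph{From $\QG$ to $G$.} Let $\Pone$ follow a winning strategy of $\QG$, announce the true front bit, and transfer exactly the deficit of the source dimension each time. All deficits stay below $2N$, so this is possible, and they have the intended values between rounds. Dimension $Z$ is zero between rounds. Each of $X_j$ and $Y_j$ is zero initially and at some point of every $m$-th round. If $\Ptwo$ launches a test, the source dimension is zero and one loop clears all the others. So every window has length at most $(m+1)L+1\leq\ell$.

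\emph{From $G$ to $\QG$.} Fix a winning strategy of $\Pone$ in $G$, and consider any consistent play in which $\Ptwo$ launches no test. It avoids $\qrej$, so it has infinitely many rounds. In each transfer the amount $t$ is at least the deficit of the source, since otherwise the test would keep a window open forever.

Let $x,y$ be the deficits of $X_j,Y_j$ before a round that uses them, and let $x',y'$ be their deficits after it. The transfers produce deficits of at least $2x$ and $2y$. Hence
\begin{equation}\label{eq:xy}
x'\geq 2x-bN+c,\qquad y'\geq 2y-(1-b)N+(1-c).
\end{equation}
Adding these inequalities shows that the excess $\eps=x+y-(N-1)$ satisfies $\eps'\geq2\eps$. The excess is initially $0$, it is unchanged by the other rounds, and it is bounded by Lemma~\ref{lem:deficit}. So it is always $0$.

Both inequalities in~\eqref{eq:xy} are therefore equalities. As $x',y'\geq0$ and $x'+y'=N-1$, we get $2x-bN+c\in[0,N-1]$. By~\eqref{eq:front} and induction, $x=z_j$ and every announced bit is correct. This holds whichever transitions $\Ptwo$ chooses. So the transitions chosen by the strategy form a winning strategy in $\QG$.
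\end{proof}

\noindent\textbf{Summary.}
The two extreme choices of $m$ and $p$ answer the question of~\cite{CDRR}.

\begin{theorem}\label{thm:many}
In two-player games, the direct and the prefix-independent fixed polynomial window problems are EXPTIME-complete. This holds (a)~for weights in $\{-1,0,1\}$ when the dimension is part of the input, and (b)~for binary weights in every fixed dimension $k\geq3$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:many} with $p=1$ for~(a), and with $m=1$ for~(b). For the prefix-independent problem, also apply Lemma~\ref{lem:restart}. In case~(a) all absolute weights are then at most $4\ell$. So Lemma~\ref{lem:subdiv} reduces them to $\{-1,0,1\}$ and keeps the window polynomial.
\end{proof}

An intermediate choice gives an unconditional lower bound.

\begin{corollary}\label{cor:xp}
For either objective, there is no constant $c$ such that, for every fixed $k$, the $k$-dimension problem with weights in $\{-1,0,1\}$ and a unary window is solvable in time $O(|I|^c)$ on instances $I$.
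\end{corollary}

\begin{proof}
Take any language in P. It is accepted by a halting alternating machine that uses space at most $m'p$ on inputs $x$, where $p=\lceil\log_2(|x|+2)\rceil$ and $m'$ is a constant. Apply Lemma~\ref{lem:queue} with $s=m'p$, and Lemma~\ref{lem:many} with $m=gm'$. The dimension depends only on the language, while $W=O(|x|)$ and $\ell=O(\log|x|)$. Then apply Lemma~\ref{lem:restart} if needed, and Lemma~\ref{lem:subdiv}. The whole reduction takes time $O(|x|^{c'})$ for an absolute constant $c'$. A constant $c\geq1$ as in the statement would give $\text{P}\subseteq\text{DTIME}(|x|^{cc'})$, which contradicts the time hierarchy theorem.
\end{proof}

\subsection{Games with two dimensions}\label{sec:two}

\noindent\textbf{Polynomial window: algorithm.}
Dimension two has no room for a spare dimension, and this lowers the complexity.

\begin{lemma}\label{lem:twoUp}
For $k=2$, the direct problem with binary weights and a polynomial window is in PSPACE.
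\end{lemma}

At least once every $\ell$ steps, one of the two deficits is zero. At such a moment, monotonicity lets us describe the winning configurations by one threshold for each state, dimension and age.

\begin{proof}
A \emph{configuration} is a tuple $(s,d_1,a_1,d_2,a_2)$ where, for each $i$, either $d_i=a_i=0$, or $1\leq a_i<\ell$ and $1\leq d_i\leq Wa_i$. It is a \emph{boundary} configuration if $d_1=0$ or $d_2=0$. Let $X_m$ be the set of configurations from which $\Pone$ can avoid a violation during the next $m$ edges. These sets decrease, and $X_{m+1}$ is determined by $X_m$. There are at most $M=|S|(\ell^2W)^2$ configurations. So $\Pone$ wins iff $(\sinit,0,0,0,0)\in X_M$.

The update of deficits and ages is monotone for the componentwise order. Hence $X_m$ is closed under lowering a deficit to a smaller positive value. Its boundary configurations are therefore described by a table $T_m$ with the following entries.
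\begin{itemize}
\item For each $s$, one bit says whether $(s,0,0,0,0)\in X_m$.
\item For each $s$, each $i\in\{1,2\}$ and each $1\leq a<\ell$, one number gives the largest $d$ such that $X_m$ contains the configuration with state $s$, with $(d_i,a_i)=(d,a)$, and with zeros in the other dimension. The number is $0$ if there is no such $d$.
\end{itemize}
This table has polynomial size, because $\ell$ is unary. The table $T_0$ is trivial.

To decide whether a configuration is in $X_m$ for $m\geq1$, evaluate the game tree below it depth first. After $j\geq1$ edges, cut a branch in the first of the following cases that applies. If a violation occurs, return false. If $j=m$, return true. If the configuration is a boundary one, look it up in $T_{m-j}$. Every branch is cut within $\ell$ edges, since $\ell$ consecutive positive values of $d_1$ cause a violation. So the search uses polynomial space, and consults only the last $\ell$ tables.

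Trying all boundary configurations in turn yields $T_m$. We compute $T_1,\ldots,T_M$ in this way, and keep only the last $\ell$ tables and a binary counter.
\end{proof}

\noindent\textbf{Polynomial window: lower bound.}
A \emph{subset-sum game} consists of $2n$ pairs of natural numbers and a target $T$, all in binary. The players go through the pairs in order and alternately pick one number from the current pair, starting with $\Ptwo$. Player $\Pone$ wins if the picked numbers sum to $T$. Deciding the winner is PSPACE-complete~\cite[Lemma~2]{FJ}.

\begin{lemma}\label{lem:twoLow}
For $k=2$, the direct problem with binary weights and a polynomial window is PSPACE-hard.
\end{lemma}

\begin{proof}
Let $M$ exceed the sum of all numbers in the instance. The game starts with an edge of weight $(-M,-M)$. The $2n$ choices follow, and picking $x$ has weight $(-x,x)$. A last edge, of weight $(M+T,M-T)$, leads to a sink of weight zero. Let $\ell=2n+2$. If the picked numbers sum to $\Sigma$, the deficits before the last edge are $M+\Sigma$ and $M-\Sigma$. If $\Sigma=T$, both windows close on that edge and have length $\ell$. Otherwise one of them never closes.
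\end{proof}

\noindent\textbf{Arbitrary window: lower bound for unit weights.}
We now simulate a queue game $\QG$ of length $n$ with two dimensions and constant weights. Let $N=2^n\geq8$ and $\ell=6N$.

The simulation proceeds in rounds. At the start of a round, one dimension is \emph{old}: it has a deficit $y>0$ and a remaining time $r$. The other dimension is \emph{new} and has deficit zero. The two roles are exchanged after each round. From now on, weights are written in the order (old, new). We define the \emph{value} and the \emph{excess} at the start of a round by
\[
v=r-3N,\qquad \eps=y-10r-40N.
\]
A faithful simulation has $\eps=0$ and $0\leq v<N$. A larger value then gives $\Pone$ more time but also a larger deficit, so no value dominates another. A round reverses the order of the values. We therefore let the queue contents be $z=v$ when dimension~1 is old, and $z=N-1-v$ when dimension~2 is old.

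For a bit $\beta$, put $h=10-2\beta$ and $K=(4+\beta)N$, so that $hK=40N$. We use the following weights.
\[
\begin{array}{l|c|c}
 & \beta=0 & \beta=1\\ \hline
\mathbf{A}_\beta=(10+h,\ 10-5h/2) & (20,-15) & (18,-10)\\
\mathbf{B}_\beta=(20+3h,\ 10-15h/2)\ & \ (50,-65)\ & \ (44,-50)\\
\mathbf{T}_\beta=(10+3h/2,\ 30) & (25,30) & (22,30)
\end{array}
\]

\begin{figure}[tb]
\centering
\begin{tikzpicture}[->,>=stealth,font=\small,
 one/.style={draw,circle,minimum size=6mm,inner sep=1pt},
 two/.style={draw,rectangle,minimum size=6mm}]
\node[one] (a) at (0,0) {$q,i$};
\node[one] (b) at (1.8,0) {};
\node[two] (c) at (3.6,0) {};
\node[two,dashed,rounded corners] (d) at (5.4,0) {};
\node[one] (e) at (7.2,0) {};
\node[two] (f) at (9,0) {};
\node[one] (g) at (12.2,0) {$q',3-i$};
\node[two] (s) at (3.6,-1.5) {};
\node[two] (z) at (9,-1.5) {};
\path (a) edge node[above] {$\mathbf{A}_\beta$} (b)
 (b) edge[loop above] node {$\mathbf{A}_\beta$} (b)
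 (b) edge node[above] {$\mathbf{A}_\beta$} (c)
 (c) edge node[above] {$\mathbf{B}_\beta$} (d)
 (d) edge node[above] {$\mathbf{B}_\beta$} (e)
 (e) edge[loop above] node {$\mathbf{B}_\beta$} (e)
 (e) edge node[above] {$\mathbf{B}_\beta$} (f)
 (f) edge node[above] {$(0,10)$} node[below] {$1+\gamma$ times} (g)
 (c) edge node[left] {$\mathbf{T}_\beta$} (s)
 (s) edge[loop right] node {$\mathbf{T}_\beta$} (s)
 (f) edge node[left] {$(0,30)$} (z)
 (z) edge[loop right] node {$(0,30)$} (z);
\end{tikzpicture}
\caption{A round, for one announced bit and one chosen transition. Circles belong to $\Pone$, squares to $\Ptwo$, and the dashed state to the owner of $q$.}
\label{fig:round}
\end{figure}

A round starts in a state $(q,i)$, where $i$ is the old dimension. If $q=\qrej$, this state is a sink of weight $(-1,-1)$. Otherwise the round is as follows (Fig.~\ref{fig:round}). In it, $(\beta,\gamma)$ stands for $(b,c)$ if $i=1$, and for $(1-b,1-c)$ if $i=2$.
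\begin{enumerate}
\item Player $\Pone$ announces a bit $b$ by an edge of weight $\mathbf{A}_\beta$. He then has a self-loop and an exit edge, both of weight $\mathbf{A}_\beta$. Let $t\geq2$ be the number of edges taken in this step.
\item Player $\Ptwo$ either continues by an edge of weight $\mathbf{B}_\beta$, or launches the \emph{time test}. This is an edge of weight $\mathbf{T}_\beta$ to a sink of weight $\mathbf{T}_\beta$.
\item The owner of $q$ chooses $(q',c)\in\Delta(q,b)$ by an edge of weight $\mathbf{B}_\beta$. Player $\Pone$ then has a self-loop and an exit edge, both of weight $\mathbf{B}_\beta$. Let $u\geq3$ be the number of edges taken in steps 2 and~3.
\item Player $\Ptwo$ either continues along a path of $1+\gamma$ edges of weight $(0,10)$ to $(q',3-i)$, or launches the \emph{zero test}. This is an edge of weight $(0,30)$ to a sink of weight $(0,30)$.
\end{enumerate}

Paying off the old deficit with $\mathbf{A}_\beta$ is slow but cheap, and paying it off with $\mathbf{B}_\beta$ is fast but expensive. The time test limits how long $\Pone$ can use the cheap edges. His best choice makes the length of the round an affine function of $r$ with slope $2$. We write $y',r',v',\eps'$ for the quantities at the start of the next round.

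\begin{lemma}\label{lem:round}
Consider a round that starts with $y>0$, $r\geq1$, and deficit zero in the new dimension.
\begin{enumerate}
\item[(a)] Suppose that the round is completed and that neither test, had it been launched, would have led to a play with a violation. Then the round ends with deficit zero in its old dimension, with $y'>0$, and with $\eps'\geq\frac52\eps$. If moreover $\eps=\eps'=0$, then $z'=2z-bN+c$.
\item[(b)] Suppose that $\eps=0$, that $0\leq z<N$, and that $b$ is the front bit of $z$. Then $\Pone$ can choose $t$ and $u$ so that no violation occurs in the round or in either test, and so that $\eps'=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The new window opens on the first edge of the round. Its deficit is at least $170$ after step~3, so the path of step~4 does not close it. Hence
\begin{equation}\label{eq:next}
y'=\tfrac{5h}{2}(t+3u)-10(t+u+1+\gamma),\qquad
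r'=6N-(t+u+1+\gamma),\qquad
\eps'=\tfrac{5h}{2}(t+3u)-100N.
\end{equation}

\emph{Assertion (a).} By the zero test, the old deficit is zero after step~3. Let $t_0=\min(t,r)$. If the time test is launched, the old window has to close within the first $r$ edges of the round. All these edges have positive old weights, so
\begin{equation}\label{eq:time}
y\leq(10+h)\,t_0+(10+\tfrac{3h}{2})(r-t_0).
\end{equation}
We also have
\begin{equation}\label{eq:zero}
y\leq(10+h)\,t_0+(10+\tfrac{3h}{2})\cdot2u.
\end{equation}
If $t\leq r$, this says that the old deficit is zero after step~3. If $t>r$, it follows from~\eqref{eq:time}. Combining the two inequalities gives
\begin{align*}
y&\leq(10+h)\,t_0+(10+\tfrac{3h}{2})\min(r-t_0,\,2u)\\
 &\leq(10+h)\,t_0+10(r-t_0)+\tfrac{3h}{2}\cdot 2u\;=\;10r+h(t_0+3u)\\
 &\leq10r+h(t+3u).
\end{align*}
Thus $h(t+3u)\geq\eps+40N$, and~\eqref{eq:next} gives $\eps'\geq\frac52\eps$.

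If $\eps=\eps'=0$, then $h(t+3u)=40N$ and all three inequalities in the chain are equalities. The third gives $t=t_0$, and the second gives $r-t_0=2u$. Therefore
\begin{equation}\label{eq:exact}
t+2u=r,\qquad t+3u=K.
\end{equation}
So $t+u=2r-K=2v+(2-\beta)N$, and by~\eqref{eq:next},
\[
v'=N-1-(2v-\beta N+\gamma).
\]
If $i=1$, then $z=v$ and $z'=N-1-v'=2z-bN+c$. If $i=2$, substitute $v=N-1-z$, $\beta=1-b$ and $\gamma=1-c$. This gives $z'=v'=2z-bN+c$.

\emph{Assertion (b).} Here $0\leq v<N$, and $\beta$ is the front bit of $v$. Player $\Pone$ takes the solution of~\eqref{eq:exact}, namely
\[
t=3v+(1-2\beta)N,\qquad u=(1+\beta)N-v.
\]
Both are integers and are at least $N/2\geq4$, so this choice is available. By~\eqref{eq:next}, $\eps'=0$.

In the old dimension, the first $t+u$ edges have total weight $10(t+2u)+h(t+3u)=10r+40N=y$. Since $t+u\leq r$, the old window closes in time, and the zero test leaves that dimension at zero. If the time test is launched, then $r-t=2u$ shows that the first $r$ edges also have total old weight $y$. So the old window closes in time in this case too.

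In the new dimension, $t+u=2v+(2-\beta)N$ lies in $[2N,3N)$. So whenever a test is launched, the age is less than $3N$ and the deficit is at most $100N-10(t+u)\leq80N$. Both tests have weight $30$ in this dimension, so they close the window within $3N$ further edges, which is in time. If no test is launched, the age stays at most $3N+1<\ell$.
\end{proof}

It remains to create the initial value with a small graph, and to show that $\Pone$ cannot announce a wrong bit.

\begin{lemma}\label{lem:unit}
For $k=2$, the direct problem with an arbitrary window is EXPTIME-hard, even if $W\leq65$.
\end{lemma}

\begin{proof}
\emph{Initialization.} The first edge creates a deficit of $2$ in one dimension and has weight $0$ in the other. It is followed by $n+1$ stages. In the first stage, the old dimension is the one with deficit $2$, and the roles are exchanged after each stage.

In stage $j\leq n$, player $\Pone$ has a self-loop and an exit edge, both of weight $(1,-2)$. Then $\Ptwo$ launches the zero test or continues by a zero edge. Stage $n+1$ is the same, except that the edges of $\Pone$ have weight $(1,-40)$, and the continuing edge has weight $(0,10)$ and leads to $(q_0,2)$. We choose the dimension of the first edge so that the new dimension of stage $n+1$ is dimension~2. The whole game has polynomial size, and $W=65$.

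Let $t_j\geq1$ be the number of edges that $\Pone$ takes in stage $j$. The old deficit is zero at the end of every stage iff $t_1\geq2$ and $t_{j+1}\geq2t_j$ for all $j\leq n$. In that case $t_{n+1}\geq2N$, and the first round starts with
\begin{equation}\label{eq:init}
y=40t_{n+1}-10,\qquad r=6N-t_{n+1}-1,\qquad \eps=50(t_{n+1}-2N)\geq0.
\end{equation}
If $\eps=0$, then $v=N-1$. Since dimension~2 is old, this means $z=0$.

\emph{From $\QG$ to the window game.} Suppose that $\Pone$ wins $\QG$. He plays $t_j=2^j$. The windows opened before stage $n+1$ have length at most $3N+1$. At each zero test of the initialization, the old deficit is zero, and the new window has age at most $2N$ and deficit at most $80N$. So these tests cause no violation. The first round starts with $\eps=0$ and $z=0$.

From then on, $\Pone$ announces the true front bit, follows his strategy of $\QG$, and chooses $t$ and $u$ by Lemma~\ref{lem:round}(b). By Lemma~\ref{lem:round}(a), the number $z$ follows the contents of the queue. So $\qrej$ is avoided and no violation occurs.

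\emph{From the window game to $\QG$.} Fix a winning strategy of $\Pone$, and consider any consistent play in which $\Ptwo$ launches no test. The play avoids $\qrej$. It leaves every self-loop of $\Pone$, since each of them has a negative component. So it has infinitely many rounds. Player $\Ptwo$ could have launched each test, so~\eqref{eq:init} holds and, by induction, Lemma~\ref{lem:round}(a) applies to every round.

The excess is initially non-negative and satisfies $\eps'\geq\frac52\eps$. It is bounded by Lemma~\ref{lem:deficit}, so it is always $0$. The integers $z_j$ at the starts of the rounds therefore satisfy
\[
z_0=0,\qquad z_{j+1}=2z_j-b_jN+c_j.
\]
They are bounded, because $1\leq r\leq\ell$. The recurrence gives
\[
z_{j+1}-N\geq2(z_j-N)+c_j,\qquad -1-z_{j+1}\geq2(-1-z_j)+(1-c_j).
\]
By $(*)$, the first inequality makes the sequence unbounded if some $z_j\geq N$, and the second makes it unbounded if some $z_j\leq-1$. Hence all $z_j$ lie in $[0,N-1]$. By~\eqref{eq:front}, every announced bit is correct. This holds whichever transitions $\Ptwo$ chooses, so the strategy induces a winning strategy in $\QG$.
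\end{proof}

\noindent\textbf{Summary.}
We collect the results for dimension two.

\begin{theorem}\label{thm:two}
In two-player games, the following hold for both the direct and the prefix-independent objective.
\begin{enumerate}
\item[(a)] In dimension two with binary weights, the fixed polynomial window problem is PSPACE-complete.
\item[(b)] In every fixed dimension $k\geq2$, the fixed arbitrary window problem is EXPTIME-complete, even for weights in $\{-1,0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion~(a) follows from Lemmas~\ref{lem:twoUp} and~\ref{lem:twoLow}, together with Lemmas~\ref{lem:restart} and~\ref{lem:oracle}. For~(b), start from Lemma~\ref{lem:unit}. For the prefix-independent objective, apply the two-dimension variant of Lemma~\ref{lem:restart}, which gives $W\leq66$. Then apply Lemma~\ref{lem:subdiv} with $D=66$.
\end{proof}

\section{Discussion}

\noindent\textbf{Conclusion.}
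The known algorithm for multi-dimension fixed window games can take exponential time for three reasons: many dimensions, large weights, or a long window. We have shown that each of them alone makes the problem EXPTIME-hard. Large weights do so from dimension three, and a long window does so from dimension two. Table~\ref{tab:all} has exactly two intermediate cases, and both are PSPACE-complete: dimension two with binary weights and a polynomial window, and dimension one with binary weights and an arbitrary window.

\smallskip\noindent\textbf{Future work.}
Our lower bounds rely on the choices and tests of $\Ptwo$, so they do not classify one-player games. It would also be interesting to determine the best exponent in fixed dimension with unary data. The known algorithm gives an exponent linear in $k$, and Corollary~\ref{cor:xp} shows only that it must be unbounded.

\end{document}
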